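# Closing the log K Gap between Relative Mahalanobis Distance and Dirichlet Process Outlier Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative Mahalanobis distance score (RMDS) is a standard tool for out-of-distribution (OOD) detection. Linderman et al. (2026) showed that it approximates the log-odds of a Gaussian Dirichlet process mixture model (DPMM) to within $\delta+\log K$, for $K$ sub-Gaussian classes that are well separated in every direction. We remove both the $\log K$ term and the tail assumption, and we extend the approximation to outliers from an arbitrary distribution. When the prior covariance is that of the class means, separation in every direction is also unnecessary. For this prior and Gaussian classes, we give necessary and sufficient conditions for agreement. On inliers, a bounded measure of the discrepancy equals the classification error up to $5\sqrt{D/N}$, where $D$ is the dimension and $N$ the class size, whatever the number and position of the classes.

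## 1 Introduction

A deployed classifier will meet inputs from classes it has never seen, and it should recognize them as such. RMDS (Ren et al., 2021) does this by comparing the distance to the nearest class with the distance to the whole training set. A DPMM does it by computing the posterior probability of a new class.

Linderman et al. (2026, Proposition 4.2) connected the two. Let $C$ be the RMDS, $\widetilde C$ the DPMM score, and $\kappa$ the largest ratio of within-class to total variance over all directions. For sub-Gaussian classes with Gaussian means, small $\kappa$ and large $N$, their result states that with high probability
$$
\bigl|\widetilde C(X)-\tfrac12[C(X)-d]\bigr|<\delta+\log K, \tag{1}
$$
where $d$ is a known constant.

This bound has three limitations. First, it allows the two sets of odds to differ by a factor of $K$, and the authors regard the $\log K$ term as irreducible. Second, $\kappa=1$ whenever $K\le D$, so the hypothesis fails in the CIFAR experiments where they observe the closest agreement. Third, the bound can fail when $X$ belongs to a new class, as we show below.

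We address all three. Theorem 4.3 replaces the right side of (1) by $\delta$, with no moment assumption on the noise. It also gives a version with no condition on $\kappa$, and a version for outliers in which the slope $1/2$ becomes $N/(2N+2)$. Its main ingredient is a finite-sample bound on the difference between a log-sum-exp and a maximum that holds for every covariance spectrum and every test point.

Sections 2 and 3 cover earlier work and notation. Section 4 establishes the approximation, and Section 5 determines exactly when it holds for Gaussian classes.

## 2 Related Work

The Mahalanobis score was introduced for OOD detection by Lee et al. (2018), and its relative version by Ren et al. (2021). Morteza and Li (2022) replaced the maximum over classes by a log-sum-exp. They bound the difference by $\log K$, as do Linderman et al. (2026) and Ray (2026). Better deterministic bounds are available if one assumes a margin between the two best classes (e.g., Rastegar, 2026). The per-class ratios of the tied DPMM are also the scores of probabilistic linear discriminant analysis (Ioffe, 2006; Wang, 2020). We know of no comparison of RMDS with the DPMM score that is sharper than (1).

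Whether a sum of random exponentials is dominated by its largest term is the subject of the random energy model (Derrida, 1981; Ben Arous et al., 2005). Closest to our setting, Biroli and Mézard (2024) found this transition for kernel density estimates as $D\to\infty$ with $(\log K)/D$ fixed, for identically distributed centers and a typical test point. Our index $\tau_K$ is a finite-sample counterpart of their exponent $m^*$. The limit $1/(1-\tau)$ for the mean ratio of a sum to its maximum goes back to Darling (1952). Our contribution here is a nonasymptotic inequality with that constant, which permits non-identically distributed centers and a test point that depends on one of them.

The proofs borrow several ideas. We control spacings through monotone hazard rates, as in Boucheron and Thomas (2012). We bound a mode through the convolution equation for infinitely divisible laws (Sato and Yamazato, 1978; Steutel and van Harn, 2004). We condition on all but one class, as in the isolation lemma (Mulmuley et al., 1987), and we replace moment assumptions by exchangeability (Saw et al., 1984; Stellato et al., 2017).

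## 3 Background

### 3.1 Relative Mahalanobis distance

The training set has $K\ge2$ classes, each with $N\ge2$ points $x_{k,i}\in\mathbb R^D$. Let $\hat\mu_k$ be the class sample means and $\hat\mu_0$ their average. The within-class, between-class and total covariances are
$$
\hat\Sigma=\frac1{KN}\sum_{k,i}(x_{k,i}-\hat\mu_k)(x_{k,i}-\hat\mu_k)^\top,\qquad
\hat B=\frac1K\sum_k(\hat\mu_k-\hat\mu_0)(\hat\mu_k-\hat\mu_0)^\top,\qquad
\hat\Sigma_0=\hat\Sigma+\hat B .
$$
RMDS requires $\hat\Sigma$ to be invertible, and every event below is understood to include this condition. Set
$$
\mathrm{MD}_0(x)=(x-\hat\mu_0)^\top\hat\Sigma_0^{-1}(x-\hat\mu_0),\qquad
\mathrm{MD}_k(x)=(x-\hat\mu_k)^\top\hat\Sigma^{-1}(x-\hat\mu_k),\quad k\in[K].
$$
Then $\mathrm{RMD}_k=\mathrm{MD}_0-\mathrm{MD}_k$ and $C=\max_k\mathrm{RMD}_k$. We write
$$
d=\log|\hat\Sigma|-\log|\hat\Sigma_0|,\qquad \kappa=\|\hat\Sigma_0^{-1/2}\hat\Sigma\hat\Sigma_0^{-1/2}\|_{op}.
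$$
Since $\hat B$ has rank at most $K-1$, we have $\kappa=1$ if $K\le D$.

### 3.2 The tied Gaussian DPMM

With hyperparameters $(\hat\mu_0,\Sigma_0,\hat\Sigma)$, the DPMM score is
$$
\widetilde C(x)=\log\sum_k e^{\lambda_k(x)},\qquad
\lambda_k(x)=\log\frac{\mathcal N(x\mid\mu_k',\Sigma'+\hat\Sigma)}{\mathcal N(x\mid\hat\mu_0,\Sigma_0+\hat\Sigma)},
$$
where
$$
\mu_k'=\hat\mu_0+\Sigma_0(\Sigma_0+\hat\Sigma/N)^{-1}(\hat\mu_k-\hat\mu_0),\qquad
\Sigma'=\Sigma_0-\Sigma_0(\Sigma_0+\hat\Sigma/N)^{-1}\Sigma_0 .
$$
For concentration $\alpha$, the log-odds that $x$ is an inlier are $\widetilde C(x)-\log(\alpha/N)$ (Linderman et al., 2026, Proposition 4.1).

We treat both priors used in that paper. The *total prior* $\Sigma_0=\hat\Sigma_0$ is the one in (1). The *between-class prior* $\Sigma_0=\hat B$ corresponds to its CIFAR experiments. With $\beta=N/(N+1)$, the discrepancies of interest are
$$
\Delta=\widetilde C-\tfrac12[C-d],\qquad \Delta_\beta=\widetilde C-\tfrac12[\beta C-d].
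$$
Both compare $\widetilde C$ with an increasing affine function of RMDS.

### 3.3 Sampling model

Let $x_{k,i}=\mu_k+z_{k,i}$. The means $\mu_k$ are i.i.d. $\mathcal N(\mu_*,\Sigma_*)$ with $\Sigma_*\ne0$. The noise vectors are independent of the means and of each other, and are identically distributed within each class. Their laws are otherwise arbitrary. *Gaussian noise* means that they are all $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$.

An *inlier* is a fresh draw $X$ from a uniformly chosen class $Y$. An *outlier* is any point $X$ such that $X$ and the noise are jointly independent of the means. This includes fixed points and draws from a new class.

The matrix $\hat\Sigma$ depends only on the noise. Let $a_1\ge\dots\ge a_D\ge0$ be the eigenvalues of $\hat\Sigma^{-1}\Sigma_*$, and put $\kappa_*=1/a_D$. The hypothesis of (1) identifies $\Sigma_*$ with $\hat\Sigma_0$, so that $\kappa_*=\kappa$. We keep the two distinct.

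## 4 Theory: Removing the log K Gap

For $\gamma>0$, define the *gap*
$$
G_\gamma(x)=\log\sum_k\exp\Bigl(-\tfrac\gamma2\bigl[\mathrm{MD}_k(x)-\min_{l\in[K]}\mathrm{MD}_l(x)\bigr]\Bigr).
$$
It lies in $[0,\log K]$ and is nonincreasing in $\gamma$. We begin by showing that the gap accounts for the discrepancy up to a computable remainder. Let
$$
\ell_k=(\hat\mu_k-\hat\mu_0)^\top\Sigma_0^\dagger(\hat\mu_k-\hat\mu_0),\qquad \ell=\max_k\ell_k,
$$
where $\dagger$ denotes the pseudoinverse. Since $(\hat\mu_k-\hat\mu_0)(\hat\mu_k-\hat\mu_0)^\top\preceq K\Sigma_0$, we have $\ell\le K$.

**Proposition 4.1.** *For every training set and every $x$, we have $|\Delta_\beta(x)-G_\beta(x)|\le\mathcal E(x)$, where*
$$
\mathcal E(x)=\frac{\mathrm{MD}_0(x)+D+2\ell}{N}+
\begin{cases}\kappa\,(\mathrm{MD}_0(x)+D)&\text{for the total prior,}\\ \sqrt{\ell\,\mathrm{MD}_0(x)/N}&\text{for the between-class prior.}\end{cases}
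$$

*Proof.* All quantities are affine invariant, so we may take $\hat\mu_0=0$, $\hat\Sigma=I$ and $\hat B=\mathrm{diag}(b_j)$. Then $\varrho_k:=2\lambda_k-(\beta\,\mathrm{RMD}_k-d)$ is a sum over coordinates.

Fix a coordinate and drop its index. Let $m$ be the entry of $\hat\mu_k$, and let $s\in\{1+b,\,b\}$ be the prior variance. Put $f=1/(1+Ns)$ and $g=1/(1+(N+1)s)$. The posterior mean and variance are $(1-f)m$ and $sf$, and
$$
(1+sf)^{-1}=g/f=\beta+g/(N+1).
$$
The coordinate contributes
$$
\frac{x^2}{1+s}+\log(1+s)-\frac gf(x-m+fm)^2-\log(1+sf)
$$
to $2\lambda_k$. Subtracting $\beta[x^2/(1+b)-(x-m)^2]+\log(1+b)$ gives its contribution to $\varrho_k$:
$$
\Bigl[\log\frac{1+s}{1+b}+\frac{x^2}{1+s}-\frac{x^2}{1+b}\Bigr]
+\frac{x^2}{N+1}\Bigl(\frac1{1+b}-g\Bigr)+g(1+\beta-f)m^2-\log(1+sf)-2\beta gxm .
$$

Now sum absolute values over coordinates. The bracket vanishes for the between-class prior. For the total prior it sums to at most $\kappa(\mathrm{MD}_0+D)$, because $1/(1+b)\le\kappa$.

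We have $g\le1/(1+b)$, $sf\le1/N$ and $\sum gm^2\le\ell_k/N$, the last because $m=0$ whenever $s=0$. So the next three terms sum to at most $(\mathrm{MD}_0+2\ell_k+D)/N$.

By Cauchy–Schwarz, the last term sums to at most $2(\ell_k\sum gx^2/N)^{1/2}$. Here $\sum gx^2\le\mathrm{MD}_0$ for either prior. For the total prior $\sum gx^2\le\mathrm{MD}_0/N$, which gives
$$
|\varrho_k|\le\kappa(\mathrm{MD}_0+D)+(2\,\mathrm{MD}_0+D+3\ell_k)/N. \tag{2}
$$

In both cases $|\varrho_k|\le2\mathcal E$. The claim follows because $\log\sum_k e^{(\beta\mathrm{RMD}_k-d)/2}=\frac12(\beta C-d)+G_\beta$. ∎

The gap equals $\log K$ when all classes tie, but random means seldom come close to a tie. To quantify this, define
$$
J(\tau)=\frac12\sum_{j=1}^D\Bigl[\log(1+\tau a_j)-\frac{\tau a_j}{1+\tau a_j}\Bigr].
$$
This function increases from $0$ to $\infty$. The *crowding index* $\tau_K$ is the solution of $J(\tau_K)=\log K$.

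**Proposition 4.2.** *Let $X$ be an outlier. If $\tau_K\le\tau<1$, then*
$$
\mathbb E\bigl[e^{G_1(X)}-1\mid\text{noise}\bigr]\le\frac{\tau+5\sqrt\tau\,Ke^{-J(\tau)}}{1-\tau}. \tag{3}
$$
*For an inlier, (3) holds with the right side doubled. In both cases, for $\gamma\in[\frac12,1]$ and $\delta\in(0,1]$,*
$$
\mathbb P\bigl(G_\gamma(X)\ge\delta\mid\text{noise}\bigr)\le\frac{22\sqrt{\tau_K}}{\delta},
\qquad\text{and}\qquad
\tau_K\le e\min_{m\le D}\frac{\sqrt{K^{4/m}-1}}{a_m}. \tag{4}
$$

*Proof.* Appendix A has the details. Given the noise, the distance from $X$ to any class that did not generate it has a log-concave distribution function $F$. We show that $F$ grows at exponential rate at most $\tau$ once it exceeds $e^{1-J(\tau)}$. Up to a remainder, the expected contribution of a class to $e^{G_1}-1$ is therefore at most $\tau/(1-\tau)$ times the probability that it is the nearest class. These probabilities sum to at most one. ∎

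By (4), the index is small if the means are widely spread in a few directions, or mildly spread in many. For example, if $m\ge\log K$ of the eigenvalues are at least $a$, then $\tau_K=O\bigl(a^{-1}\sqrt{(\log K)/m}\bigr)$. We can now state the main result.

**Theorem 4.3.** *For any $\epsilon,\delta\in(0,1)$ there is a constant $c>0$, depending only on $\epsilon$ and $\delta$, such that the following hold for all noise laws.*

*(a) Use the total prior, let $X$ be an inlier, and let $N\ge D/c$. With $\kappa_0=c\min\{1/D,\,K^{-2/D}\}$,*
$$
\mathbb P\Bigl(\max\{\kappa,\kappa_*\}\le\kappa_0\ \text{ and }\ \bigl|\widetilde C(X)-\tfrac12[C(X)-d]\bigr|\ge\delta\Bigr)\le\epsilon .
$$
*If all classes share one noise law, $\max\{\kappa,\kappa_*\}$ may be replaced by $\kappa$.*

*(b) Use the between-class prior, let $X$ be an inlier, and let $N\ge KD/c$. Then*
$$
\mathbb P\Bigl(\tau_K\le c\ \text{ and }\ \bigl|\widetilde C(X)-\tfrac12[C(X)-d]\bigr|\ge\delta\Bigr)\le\epsilon .
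$$

*(c) For either prior, any $N$, and any inlier or outlier $X$,*
$$
\mathbb P\Bigl(\bigl|\widetilde C(X)-\tfrac12[\beta C(X)-d]\bigr|\ge\delta+\mathcal E(X)\ \Big|\ \text{noise}\Bigr)\le\frac{22\sqrt{\tau_K}}{\delta}.
$$

*Proof.* Part (c) combines Propositions 4.1 and 4.2. Parts (a) and (b) also need bounds on the Mahalanobis distances of an inlier. Appendix B obtains these from exchangeability and completes the proof. ∎

Part (a) is (1) without $\log K$ and without sub-Gaussianity. The number of classes enters only through $K^{-2/D}$, which is inactive when $K\le D^{D/2}$. Part (b) places no condition on $\kappa$, so it applies when $K\le D$.

## 5 Exact Conditions for Agreement

Throughout this section the noise is Gaussian.

### 5.1 Inliers

Let $\mathrm{err}=\mathbb P(\arg\min_k\mathrm{MD}_k(X)\ne Y)$ be the error rate of the nearest-mean classifier. The next result does not need a prior on the means.

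**Theorem 5.1.** *Use the between-class prior and let $X$ be an inlier. For every $K$, every $\Sigma\succ0$, and arbitrary means $\mu_1,\dots,\mu_K$ independent of the noise,*
$$
\Bigl|\,\mathbb E\bigl[1-e^{-|\Delta(X)|}\bigr]-\mathrm{err}\,\Bigr|\le5\sqrt{D/N}.
$$
*Hence, along any sequence with $D/N\to0$, we have $\Delta(X)\to0$ in probability if and only if $\mathrm{err}\to0$.*

*Proof.* Appendix C has the details. Under the fitted Gaussian mixture, $e^{-G_1}$ is the conditional probability of correct classification. The fitted mixture need not be close to the true one in total variation. However, both scores depend on at most $\min\{K-1,D\}$ coordinates, and on these the two mixtures are close. ∎

### 5.2 Outliers

Fix $x$. Given $\hat\Sigma$, the sample means are i.i.d. $\mathcal N(\mu_*,\Omega)$ with $\Omega=\Sigma_*+\Sigma/N$. In this subsection, let $a_j$ denote the eigenvalues of $\beta\,\Omega^{1/2}\hat\Sigma^{-1}\Omega^{1/2}$, and let $\xi_j$ be the coordinates of $\Omega^{-1/2}(\mu_*-x)$ in the corresponding eigenbasis. Define
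$$
J_\xi(\tau)=\frac12\sum_j\bigl[\log(1+\tau a_j)-p_j+\xi_j^2p_j^2\bigr],\qquad p_j=\frac{\tau a_j}{1+\tau a_j},\qquad w(\tau)=\tau J_\xi'(\tau), \tag{5}
$$
and let $\tau_K(x)$ solve $J_\xi(\tau)=\log K$.

**Theorem 5.2.** *There is an absolute constant $c_0>0$ such that, for $0<\delta\le1/4$,*
$$
c_0\min\{\tau_K(x),1\}\le\mathbb P\bigl(G_\beta(x)\ge\delta\mid\hat\Sigma\bigr)\le15\sqrt{\tau_K(x)}/\delta .
$$
*Hence, for either prior and along any sequence with $\mathcal E(x)\to0$, we have $\Delta_\beta(x)\to0$ if and only if $\tau_K(x)\to0$, all limits being in probability.*

*Moreover, along any sequence of values of $(K,a,\xi)$ with $\tau_K(x)\to\tau_\infty\in(0,1)$ and $w(\tau_K(x))\to\infty$,*
$$
\mathbb E\bigl[e^{G_\beta(x)}-1\mid\hat\Sigma\bigr]\to\frac{\tau_\infty}{1-\tau_\infty}.
$$

The proof is in Appendix D. Taking $x=\mu_*$ and $N$ large, the last statement shows that the leading term of (3) cannot be improved.

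### 5.3 Two features of Theorem 4.3 that are necessary

Both examples use the total prior, with $\Sigma=I$, $\mu_*=0$ and $\Sigma_*=bI$.

**The factor $K^{-2/D}$.** Fix $D$ and $L$, and set $b=K^{2/D}/L$. Let $N\to\infty$ and then $K\to\infty$. Then $\kappa K^{2/D}\to L$, and Proposition 4.1 gives $\Delta(X)-G_1(X)\to0$ for an inlier, both in probability. The number $m$ of other means within unit distance of $X$ converges to a mixed Poisson variable. Its rate is $L^{D/2}v_D\,\mathcal N(Z\mid0,I)$, where $Z\sim\mathcal N(0,I)$ and $v_D$ is the volume of the unit ball. Since $G_1\ge\log m-\frac12$, for large $L$ we have $\Delta(X)\ge1$ with limiting probability close to one. So in fixed dimension, $\kappa_0$ must be $O(K^{-2/D})$.

**The slope $\beta$.** Fix $K>D$ and $N$, draw $X$ from a new class, and let $b\to\infty$. In probability, $\kappa\to0$, $\mathrm{MD}_0(X)$ stays bounded, and $C(X)\to-\infty$. Since $|\Delta_\beta|\le\log K+\mathcal E$,
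$$
\Delta(X)=\Delta_\beta(X)-\frac{C(X)}{2(N+1)}\to\infty .
$$
Thus (1) does not extend to outliers without the change of slope, even if $\log K$ is kept.

## 6 Discussion

The discrepancy between RMDS and the tied DPMM score is a gap between a log-sum-exp and a maximum, plus a computable remainder. The gap is controlled by a crowding index that compares $\log K$ with the spectrum of the class means. For inliers from Gaussian classes, it is governed by the classification error.

**Limitations and Future Work.** We assumed equal class sizes, and only Proposition 4.1 and Theorem 5.1 dispense with Gaussian means. The constants are conservative, and we do not claim that the bounds are numerically informative at benchmark sample sizes. We do not know whether the factor $K$ in the sample size of Theorem 4.3(b) is needed for general noise. The hierarchical models of Linderman et al. (2026), in which covariances vary by class, are not covered.

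**Conclusion.** When classes are not crowded and the remainder is small, an affine function of RMDS recovers the DPMM log-odds with vanishing error, on inliers and outliers alike.

## Appendix A: Proof of Proposition 4.2

### A.1 Gaussian quadratic forms

Let $Q=\frac12\sum_ja_j(Z_j+\xi_j)^2$, with $a_j>0$ and independent standard normal $Z_j$. In the notation of (5),
$$
\psi(\tau):=\log\mathbb Ee^{-\tau Q}=-\frac12\sum_j\bigl[\log(1+\tau a_j)+\xi_j^2p_j\bigr].
$$
Using $\tau p_j'=p_j(1-p_j)$, we obtain
$$
J_\xi=\tau\psi'-\psi,\qquad w=\tau^2\psi''=\sum_j\bigl[\tfrac12p_j^2+\xi_j^2p_j^2(1-p_j)\bigr]. \tag{6}
$$

Let $F$ be the distribution function of $Q$. Polar coordinates show that $F'$ is continuous and positive on $(0,\infty)$. The set $\{(z,t):Q(z)\le t\}$ is convex, and marginals of log-concave functions are log-concave (Prékopa, 1973). So $F$ is log-concave, and $h=F'/F$ is nonincreasing.

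**Lemma A.1.** *For $t>0$ and $\tau=h(t)$,*
$$
J_\xi(\tau)-1\le\log\frac1{F(t)}\le J_\xi(\tau)+4\sqrt{1+w(\tau)} .
$$

*Proof.* The function $\rho(s)=\tau e^{-\tau s-\psi(\tau)}F(s)$ is a log-concave probability density on $(0,\infty)$. It is maximal at $t$, since $h(t)=\tau$. Its Laplace transform is
$$
\hat\rho(u)=\frac{\tau}{\tau+u}\,e^{\psi(\tau+u)-\psi(\tau)},
$$
so its mean is $\bar t=1/\tau-\psi'(\tau)$ and its variance is $(1+w(\tau))/\tau^2$.

The function
$$
-\frac{\hat\rho'(u)}{\hat\rho(u)}=\frac1{\tau+u}+\frac12\sum_j\Bigl[\frac{a_j}{1+(\tau+u)a_j}+\frac{\xi_j^2a_j}{(1+(\tau+u)a_j)^2}\Bigr]
$$
is the Laplace transform of
$$
\chi(y)=e^{-\tau y}\Bigl[1+\frac12\sum_j(1+\xi_j^2y/a_j)e^{-y/a_j}\Bigr]\ge0,
$$
and $\int\chi=\bar t$. Uniqueness of Laplace transforms and continuity give $s\rho(s)=(\rho*\chi)(s)$ for all $s>0$. At $s=t$ the right side is at most $\rho(t)\bar t$, so $t\le\bar t$. Markov's inequality now yields the first bound:
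$$
F(t)\le e^{\tau t+\psi(\tau)}\le e^{\tau\bar t+\psi(\tau)}=e^{1-J_\xi(\tau)}.
$$

For the second bound, put $y=\sqrt{3(1+w(\tau))}$. The mode of a unimodal law is within $\sqrt3$ standard deviations of its mean (Johnson and Rogers, 1951), so $\tau t\ge\tau\bar t-y$. A density bounded by $M$ has variance at least $1/(12M^2)$, so $\rho(t)\ge\tau/(2y)\ge\tau e^{-y}$. Therefore
$$
F(t)=\tau^{-1}\rho(t)e^{\tau t+\psi(\tau)}\ge e^{1-J_\xi(\tau)-2y},
$$
and $2y\le4\sqrt{1+w(\tau)}$. ∎

**Lemma A.2.** *Let $\tau>0$ and $\eta\ge e\,(e^{2J_\xi(\tau)}-1)^{-1/2}$. For all $t\in\mathbb R$ and $u\ge0$,*
$$
F(t+u)\le e^{\tau u}\Bigl(F(t)+\eta\sqrt{1-e^{-2\tau u}}\Bigr).
$$

*Proof.* Let $J_j$ and $w_j$ be the contributions of coordinate $j$ to $J_\xi$ and $w$. Then
$$
e^{-2J_j}=(1-p_j)e^{p_j}e^{-\xi_j^2p_j^2}\ge(1-p_j^2)(1-\xi_j^2p_j^2)\ge1-2w_j .
$$
Hence $1-e^{-2J_\xi}\le\sum_j(1-e^{-2J_j})\le2w$. Equivalently, $(e^{2J_\xi(\sigma)}-1)/\sigma$ is nondecreasing in $\sigma$. If $h(t)>\tau$, this fact and Lemma A.1 give
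$$
\frac{h(t)}\tau\le\frac{e^{2J_\xi(h(t))}-1}{e^{2J_\xi(\tau)}-1}\le\frac{\eta^2}{F(t)^2}.
$$
So whether or not $h(t)>\tau$, we have $(F^2)'=2hF^2\le2\tau(F^2+\eta^2)$ for $t>0$. Since $F$ is continuous and vanishes for $t\le0$, the function $e^{-2\tau t}(F^2+\eta^2)$ is nonincreasing on $\mathbb R$. Thus
$$
F(t+u)^2\le e^{2\tau u}\bigl[F(t)^2+\eta^2(1-e^{-2\tau u})\bigr],
$$
and we take square roots. ∎

### A.2 Summing over classes

For an outlier, condition on the noise and $X$, and let $S=[K]$. For an inlier, condition also on $Y$ and $\mu_Y$, and let $S=[K]\setminus\{Y\}$. Put $Q_k=\frac12\mathrm{MD}_k(X)$.

The variables $Q_k$, $k\in S$, are then independent. Each is a constant plus a quadratic form as in A.1, with the nonzero eigenvalues of $\hat\Sigma^{-1}\Sigma_*$ and its own vector $\xi$. Since $J_\xi\ge J$, Lemma A.2 applies to every distribution function $F_k$, $k\in S$, with the same $\eta=e\,(e^{2J(\tau)}-1)^{-1/2}$. Because $J(\tau)\ge\log2$, we have $\sqrt2\,\eta\le5e^{-J(\tau)}$.

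Let $M_k=\min_{l\ne k}Q_l$. Ties have probability zero, so
$$
e^{G_1}-1=\sum_{k=1}^Ke^{-(Q_k-M_k)}\mathbb 1\{Q_k>M_k\},\qquad
\sum_{k\in S}\mathbb EF_k(M_k)=\sum_{k\in S}\mathbb P(Q_k<M_k)\le1. \tag{7}
$$
For $k\in S$, the conditional expectation of the $k$th term given $M_k=t$ is
$$
\int_0^\infty e^{-u}[F_k(t+u)-F_k(t)]\,du\le\frac{\tau F_k(t)+\eta\sqrt{2\tau}}{1-\tau}.
$$
Here we used Lemma A.2 and the Jensen bound
$$
\int_0^\infty(1-\tau)e^{-(1-\tau)u}\sqrt{1-e^{-2\tau u}}\,du\le\sqrt{2\tau/(1+\tau)}.
$$
Summing over $S$ and using (7) proves (3).

For an inlier, the term $k=Y$ remains. Since $M_k\le Q_Y$ for $k\in S$,
$$
e^{-(Q_Y-M_Y)}\mathbb 1\{Q_Y>M_Y\}\le\sum_{k\in S}e^{-(M_k-Q_k)}\mathbb 1\{Q_k<M_k\}.
$$
Given $M_k=t$, the $k$th term on the right has expectation $\int_0^\infty e^{-u}[F_k(t)-F_k(t-u)]\,du$. Lemma A.2 gives
$$
F_k(t)-F_k(t-u)\le\tau uF_k(t)+\eta\sqrt{2\tau u},
$$
so this expectation is at most $\tau F_k(t)+\eta\sqrt{2\tau}$. By (7), the sum is again at most the right side of (3).

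If $\tau_K\le1/4$, taking $\tau=\tau_K$ gives $\mathbb E[e^{G_1}-1]\le15\sqrt{\tau_K}$ in both cases. Markov's inequality gives
$$
\mathbb P(G_1\ge\delta)\le15\sqrt{\tau_K}/\delta, \tag{8}
$$
which is trivial if $\tau_K>1/4$. Passing to $G_\gamma$ multiplies each $a_j$ by $\gamma$ and divides $\tau_K$ by $\gamma$. Since $15\sqrt2<22$, the first half of (4) follows.

Finally, consider
$$
\log(1+y)-\frac y{1+y}-\frac12\log(1+y^2/e^2).
$$
This function vanishes at $0$ and at $\infty$, and its derivative has the sign of $e^2-1-2y$. It is therefore nonnegative. Hence $\log K=J(\tau_K)\ge\frac m4\log(1+\tau_K^2a_m^2/e^2)$, which is the second half of (4). ∎

## Appendix B: Proof of Theorem 4.3

**Lemma B.1.** *For an inlier $X$ and $t\ge1$, outside an event of probability at most $2D/N+4/t$ we have $\mathrm{MD}_Y(X)\le tD$ and $\mathrm{MD}_0(X)\le4tD$.*

*Proof.* Add a fresh point $x_{k,N+1}$ to every class, so that $X=x_{Y,N+1}$. Let
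$$
W=KN\hat\Sigma,\qquad U=\beta\sum_k(x_{k,N+1}-\hat\mu_k)(x_{k,N+1}-\hat\mu_k)^\top .
$$
Then $W_+=W+U$ is the within-class scatter of the enlarged sample. Each $x_{k,N+1}-\hat\mu_k$ is $1/\beta$ times the residual of that point in its enlarged class. Averaging over permutations within classes therefore gives $\mathbb E[U\mid W_+]=W_+/N$. So $\Theta=\mathrm{tr}(W_+^\dagger U)$ has mean at most $D/N$, and $\mathbb P(\Theta>1/2)\le2D/N$.

If $\Theta\le1/2$, then $W\succeq W_+/2$, and
$$
\frac1K\sum_k\mathrm{MD}_k(x_{k,N+1})=(N+1)\,\mathrm{tr}(W^{-1}U)\le2(N+1)\Theta .
$$
Hence $\mathbb P(\Theta\le1/2,\ \mathrm{MD}_Y(X)>tD)\le3/t$.

Since $\hat\Sigma_0\succeq\hat\Sigma$, we have $\mathrm{MD}_0(X)\le2\,\mathrm{MD}_Y(X)+2\,\mathrm{MD}_0(\hat\mu_Y)$. The average of $\mathrm{MD}_0(\hat\mu_k)$ over $k$ is $\mathrm{tr}(\hat\Sigma_0^{-1}\hat B)\le D$, so $\mathbb P(\mathrm{MD}_0(\hat\mu_Y)>tD)\le1/t$. ∎

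Take $t=16/\epsilon$ and $c\le\min\{\epsilon/16,1/14\}$. The exceptional event of Lemma B.1 then has probability at most $\epsilon/2$, and we work outside it.

**Part (a).** For the total prior, $\ell_k=\mathrm{MD}_0(\hat\mu_k)\le2\,\mathrm{MD}_0(X)+2\,\mathrm{MD}_k(X)$. Also $(1-\beta)|\mathrm{RMD}_k|\le(\mathrm{MD}_0+\mathrm{MD}_k)/N$. So (2) gives
$$
|2\lambda_k-(\mathrm{RMD}_k-d)|\le A+\frac7N\mathrm{MD}_k,\qquad A=\kappa(\mathrm{MD}_0+D)+\frac{9\,\mathrm{MD}_0+D}N .
$$
We bound $\widetilde C$ above by summing over $k$, and below by keeping only the nearest class. Since $N\ge14$, this gives
$$
|\Delta(X)|\le G_{1-7/N}(X)+\frac A2+\frac7{2N}\min_k\mathrm{MD}_k(X)\le G_{1/2}(X)+25tc \tag{9}
$$
whenever $\kappa\le c/D$.

We next show that, under a common noise law, there is a constant $L=L(\epsilon)\ge1$ such that $\kappa\le\kappa_0$ implies $\kappa_*\le4L\kappa_0$, outside an event of probability $\epsilon/4$. We may assume $K>D$, since otherwise $\kappa=1$. Let $B_\mu$ and $B_z$ be the between-class covariances of the true means and of the noise. Then $\hat B\preceq2B_\mu+2B_z$.

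The total noise covariance $\hat\Sigma+B_z$ is invariant under all permutations of the $KN$ noise vectors. Averaging over these permutations gives
$$
\mathbb E[B_z\mid\hat\Sigma+B_z]=\frac{K-1}{KN-1}(\hat\Sigma+B_z)\preceq\frac{\hat\Sigma+B_z}N .
$$
The trace argument of Lemma B.1 then gives $B_z\preceq\hat\Sigma$, except with probability $2D/N\le\epsilon/8$.

Also $B_\mu\preceq K^{-1}\|Z\|_{op}^2\Sigma_*$ for a $D\times K$ standard Gaussian matrix $Z$, and
$$
\mathbb P(\|Z\|_{op}>\sqrt D+\sqrt K+s)\le e^{-s^2/2}
$$
(Davidson and Szarek, 2001). So $B_\mu\preceq L\Sigma_*$ with $L=(2+\sqrt{2\log(8/\epsilon)})^2$, except with probability $\epsilon/8$. Outside these two events,
$$
\hat\Sigma/\kappa\preceq\hat\Sigma_0\preceq3\hat\Sigma+2L\Sigma_* .
$$
For $\kappa\le1/6$ this implies $\kappa_*\le4L\kappa$, as claimed.

In both versions of (a), it therefore suffices to treat the event $\{\kappa\le\kappa_0,\ \kappa_*\le4L\kappa_0\}$. There, (4) gives $\tau_K\le eK^{2/D}\kappa_*\le4eLc$. The index $\tau_K$ depends only on the noise, so
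$$
\mathbb P\bigl(\tau_K\le4eLc,\ G_{1/2}(X)\ge\delta/2\bigr)\le44\sqrt{4eLc}/\delta .
$$
Choose $c$ so that this is at most $\epsilon/4$ and $25tc\le\delta/2$. Then (9) proves (a).

**Part (b).** We have $|C(X)|\le5tD$, $\ell\le K$ and $KD/N\le c$. Proposition 4.1 gives
$$
|\Delta(X)|\le G_\beta(X)+\mathcal E(X)+\frac{|C(X)|}{2N}\le G_\beta(X)+10tc+2\sqrt{tc}.
$$
Decrease $c$ until $10tc+2\sqrt{tc}\le\delta/2$ and $44\sqrt c/\delta\le\epsilon/2$, and apply (4). ∎

## Appendix C: Proof of Theorem 5.1

We may assume $N\ge8D$, since otherwise the bound is trivial. Let $\phi(u)=1-e^{-|u|}$, and let $\hat y(x)$ be the nearest class. Given the training set and $Y$, draw $X'\sim\mathcal N(\hat\mu_Y,\hat\Sigma)$. We first prove the claim for $X'$ and then transfer it to $X$.

### C.1 The fitted mixture

Condition on the training set, and put
$$
p=\frac1K\sum_k\mathcal N(\cdot\mid\hat\mu_k,\hat\Sigma),\qquad p'=\frac1K\sum_k\mathcal N(\cdot\mid\mu_k',\Sigma'+\hat\Sigma).
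$$
The prior predictive covariance is $\hat B+\hat\Sigma=\hat\Sigma_0$, so $\Delta=G_1+\log(p'/p)$.

Use the coordinates of Proposition 4.1, with $f_j=1/(1+Nb_j)$. The average over $k$ of $\hat\mu_{k,j}^2$ is $b_j$. Convexity of relative entropy and the inequality $\log(1+v)-v/(1+v)\le v^2/2$ give
$$
2\,\mathrm{KL}(p\|p')\le\sum_j\Bigl[\frac{(b_jf_j)^2}2+b_jf_j^2\Bigr]\le D\Bigl(\frac1{2N^2}+\frac1{4N}\Bigr)\le\frac D{2N}.
$$
The function $\phi$ is even and subadditive, and $\phi(\log y)\le|y-1|$. By Pinsker's inequality,
$$
\mathbb E|\phi(\Delta(X'))-\phi(G_1(X'))|\le\|p-p'\|_1\le\sqrt{D/(2N)}.
$$
Bayes' rule gives $\phi(G_1(X'))=\mathbb P(\hat y(X')\ne Y\mid X')$. Therefore
$$
\bigl|\mathbb E[\phi(\Delta(X'))-\mathbb 1\{\hat y(X')\ne Y\}]\bigr|\le\sqrt{D/(2N)}. \tag{10}
$$

### C.2 Transfer to the true mixture

By affine invariance, we now take $\Sigma=I$. Put $n=KN$ and $\nu=n-K$. The matrix $n\hat\Sigma$ is Wishart $\mathrm W_D(\nu,I)$ and is independent of the sample means.

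Condition on the true and sample means. Rotate so that the first $r$ coordinates span the range of $\hat B$, where $r=\min\{K-1,D\}$ almost surely. In block notation, let
$$
H=\hat\Sigma_{12}\hat\Sigma_{22}^{-1},\qquad T=(I,\,-H),\qquad V=T\hat\Sigma T^\top .
$$
If $r=D$, then $H$ is empty and $T=I$.

For $v$ in the range of $\hat B$, block inversion gives $v^\top\hat\Sigma^{-1}x=v_1^\top V^{-1}Tx$. So the coordinates with $b_j>0$ in Proposition 4.1 are functions of $Tx$. The other coordinates contribute zero to both $\lambda_k$ and $\mathrm{RMD}_k$. Thus $\Delta(x)$ and $\hat y(x)$ depend on $x$ only through $Tx$.

Given the training set and $Y=k$,
$$
TX\sim\mathcal N(T\mu_k,I+HH^\top),\qquad TX'\sim\mathcal N(T\hat\mu_k,V).
$$
We have $\log|V|\le\mathrm{tr}\,V-r$, $\log|I+HH^\top|\ge0$ and $T^\top V^{-1}T\preceq\hat\Sigma^{-1}$. So the relative entropy $\mathrm{KL}_k$ of the first law from the second satisfies
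$$
2\,\mathrm{KL}_k\le\mathrm{tr}\bigl(V^{-1}(I+HH^\top)\bigr)+\mathrm{tr}\,V-2r+(\hat\mu_k-\mu_k)^\top\hat\Sigma^{-1}(\hat\mu_k-\mu_k).
$$

We use three standard facts (Muirhead, 1982, Section 3.2):

- The matrix $nV$ is $\mathrm W_r(\nu-D+r,I)$ and is independent of $H$.
- Given $\hat\Sigma_{22}$, the rows of $H$ are independent $\mathcal N(0,(n\hat\Sigma_{22})^{-1})$.
- The inverse of a $\mathrm W_q(m,I)$ matrix has mean $I/(m-q-1)$ for $m>q+1$.

Let $u=(K+D+1)/n$, so that $\nu-D-1=n(1-u)$. Then $u\le2D/N\le1/4$ and $ru\le3D/N$. The facts above give $\mathbb E\,\mathrm{tr}\,V\le r$ and
$$
\mathbb E\,\mathrm{tr}\bigl(V^{-1}(I+HH^\top)\bigr)=\frac r{1-u}\cdot\frac{\nu-1}{\nu-D+r-1}\le\frac r{(1-u)^2}\le r+4ru .
$$
Averaging also over the sample means, the last term in the bound on $2\,\mathrm{KL}_k$ has expectation $D/(N(1-u))$. Hence $\mathbb E\,\mathrm{KL}_k\le7D/N$.

By Pinsker's and Jensen's inequalities, the conditional laws of $(Y,TX)$ and $(Y,TX')$ are within $\sqrt{3.5D/N}$ in expected total variation. The integrand in (10) lies in $[-1,1]$, so replacing $X'$ by $X$ changes its mean by at most $2\sqrt{3.5D/N}$. Finally, $2\sqrt{3.5}+\sqrt{1/2}<5$. ∎

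## Appendix D: Proof of Theorem 5.2

Condition on $\hat\Sigma$, and abbreviate $\tau_K(x)$ to $\tau_K$. The variables $Q_k=\frac\beta2\mathrm{MD}_k(x)$ are i.i.d. copies of the form $Q$ in A.1. The argument of A.2 therefore applies with $J_\xi$ in place of $J$, and gives (3) and (8) for $G_\beta$. This proves the upper bound.

By (6), $\tau w(\tau)$ is nondecreasing, since $\tau p_j^2(1-p_j)=p_j^3/a_j$. Also $w(\tau)/\tau^2$ is nonincreasing. Integrating $J_\xi'(s)=w(s)/s$ gives, for $0<\sigma<\tau$,
$$
J_\xi(\tau)-J_\xi(\sigma)\ge\max\Bigl\{w(\sigma)\Bigl(1-\frac\sigma\tau\Bigr),\ \frac{w(\tau)}2\Bigl(1-\frac{\sigma^2}{\tau^2}\Bigr)\Bigr\}. \tag{11}
$$

**Lower bound.** Since $4\sqrt{1+w}\le w/2+9$, Lemma A.1 and (11) give
$$
\log(1/F(t))\le J_\xi(2h(t))+9.
$$
So $h(t)\ge\tau_K/2$ whenever $F(t)\le e^{-9}/K$.

Let $Q_{(1)}<Q_{(2)}<\cdots$ be the order statistics. Then
$$
\mathbb P\bigl(F(Q_{(2)})\le e^{-9}/K\bigr)\ge\binom K2\frac{e^{-18}}{K^2}(1-e^{-9})\ge\frac{e^{-18}}5 .
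$$
Given $Q_{(2)}=t$, the probability that $Q_{(1)}>t-1$ is $1-F(t-1)/F(t)$. By log-concavity, this is at least $1-e^{-h(t)}$. On that event, $G_\beta\ge\log(1+e^{-1})>1/4$. Thus
$$
\mathbb P(G_\beta\ge1/4)\ge\tfrac15e^{-18}(1-e^{-\tau_K/2}),
$$
which proves the lower bound. The equivalence follows from the two bounds and Proposition 4.1.

**The limit.** Suppose that $\tau_K\to\tau_\infty\in(0,1)$ and $w(\tau_K)\to\infty$. Letting $\sigma\to0$ in (11) shows that $K\to\infty$. For fixed $\tau\in(\tau_\infty,1)$, (11) also gives $Ke^{-J_\xi(\tau)}\to0$. Applying (3) and letting $\tau\downarrow\tau_\infty$, we get
$$
\limsup\mathbb E[e^{G_\beta}-1]\le\tau_\infty/(1-\tau_\infty).
$$

For the reverse inequality, fix $L>0$ and let $\sigma=h(F^{-1}(L/K))$. We claim that $\sigma/\tau_K\to1$.

If $\sigma>\tau_K$, then Lemma A.1 and (11) give $w(\tau_K)(1-\tau_K/\sigma)\le1-\log L$. Hence $\limsup\sigma/\tau_K\le1$.

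Suppose instead that $\sigma\le\theta\tau_K$ along a subsequence, for some $\theta<1$. Put $\Lambda=\log K-J_\xi(\sigma)$. The same two results give
$$
\tfrac12(1-\theta^2)\,w(\tau_K)\le\Lambda\le\log L+4\sqrt{1+\Lambda/(1-\theta)} .
$$
The right inequality bounds $\Lambda$, while the left forces $\Lambda\to\infty$. This contradiction proves the claim.

By monotonicity, $h\to\tau_\infty$ uniformly on $\{t:1/L\le KF(t)\le L\}$ for every $L>1$. For fixed $m$, the vector $(KF(Q_{(j)}))_{j\le m}$ converges in law to the first $m$ points $\Gamma_1<\Gamma_2<\cdots$ of a unit-rate Poisson process. Since
$$
\log\frac{F(Q_{(j)})}{F(Q_{(1)})}=\int_{Q_{(1)}}^{Q_{(j)}}h(t)\,dt,
$$
the variables $e^{-(Q_{(j)}-Q_{(1)})}$, $j\le m$, converge jointly to $(\Gamma_1/\Gamma_j)^{1/\tau_\infty}$. They are bounded, so their means converge. Letting $m\to\infty$,
$$
\liminf\mathbb E[e^{G_\beta}-1]\ge\mathbb E\sum_{j\ge2}\Bigl(\frac{\Gamma_1}{\Gamma_j}\Bigr)^{1/\tau_\infty}
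=\mathbb E\int_{\Gamma_1}^\infty\Bigl(\frac{\Gamma_1}y\Bigr)^{1/\tau_\infty}dy=\frac{\tau_\infty}{1-\tau_\infty}.\qquad∎
$$
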